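\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\DReS}{\textsf{DReS}}
\DeclareMathOperator{\tr}{tr}

\title{A Sharp Logarithmic Law for Reconstruction Smoothing\\ on Gaussian Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual Reconstruction Smoothing (\DReS) regularizes a model by rebuilding its outputs on $B$ inputs from its outputs on $N$ mixtures of them. We determine how much of a model any such module can rebuild. The inputs are independent standard Gaussians. The encoder is any variance-preserving linear map whose mixtures have absolute correlation at most a fixed $\theta<1$ with each input, and the decoder is any linear map. For every fixed model whose Hermite spectrum is non-quasianalytic and has few gaps, the best module performs, as $N/B\to\infty$, like the best polynomial approximation of degree $(1+o(1))\log(N/B)/\Lambda(\theta)$. Here $\Lambda$ is an explicit elliptic integral. For every non-affine ReLU network $f$, the optimal squared error is asymptotic to $\frac{J(f)}{3\pi}(\Lambda(\theta)/\log(N/B))^{3/2}$, where $J(f)$ is the Gaussian area of the kinks of $f$, weighted by the squared jumps of its Jacobian. The law ends in a phase transition. For spectra $\exp(-k/\log^\gamma k)$, the optimal error is $(N/B)^{-o(1)}$ when $\gamma>2$ and at most $\exp(-(N/B)^c)$ when $\gamma\le2$.
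\end{abstract}

\section{Introduction}

To use a regularizer well, one needs to know which functions it favors. A derivative penalty~\cite{drucker} states this in its formula. Methods that mix training examples, such as Mixup~\cite{mixup}, leave it implicit.

Moradi, Jahani-Nezhad, Akbarinodehi and Maddah-Ali~\cite{dres} introduced a mixing regularizer, \DReS, that needs no labels. It passes a spline through a batch of $B$ inputs, evaluates the model at $N$ other points of the curve, and rebuilds the outputs on the batch with a second spline. Its premise, drawn from coded computing~\cite{letcc}, is that a model which can be rebuilt from mixtures must be smooth. They support this by bounding the reconstruction error in terms of derivatives of the model along the curve. Their theorem concerns one curve and one decoder, and it assumes five derivatives, which a ReLU network lacks when the curve crosses a kink. It leaves open what reconstruction implies for the model on its whole domain, and how much a better encoder and decoder could achieve.

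In this work, we answer both questions for Gaussian inputs and variance-preserving linear encoders. We keep the feature that makes \DReS{} a regularizer: no coded sample is a copy of an input. We quantify it by a bound $\theta<1$ on the correlation between a coded sample and an input, and we optimize over everything else. For a broad class of models that includes all non-affine ReLU networks, the answer is governed by a single critical degree,
\begin{equation}\label{eq:kstar}
k_*=\frac{\log\rho}{\Lambda(\theta)},\qquad
\Lambda(\theta)=(1-\theta^2)\int_0^{\pi/2}\frac{d\psi}{\sqrt{\cos^2\psi+\theta^4\sin^2\psi}},
\end{equation}
where $\rho$ is the allowed redundancy $N/B$. For large $\rho$, the Hermite components of the model below this degree can be rebuilt and those above it cannot.

The main difficulty is that the evaluations are exact. A decoder can use clustered samples and huge coefficients to extract derivatives and extrapolate. Such decoders recover polynomials of degree proportional to $\rho$~\cite{lcc}, which is exponentially larger than $k_*$. We show that a very faint high-degree tail in the model defeats all of them.

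{\bf Contributions.} In the setting above, we prove the following.
\begin{itemize}
\item \textbf{Reconstruction forces smoothness.} For models with polynomially heavy spectra, the error of every module bounds the distance from the model to low-degree polynomials (Theorem~\ref{thm:inverse}). This holds for all $N$ and $B$, and it covers \DReS{} itself on bias-free ReLU networks.
\item \textbf{The exact law.} For non-quasianalytic spectra with few gaps, the critical degree is $k_*$, including the constant (Theorem~\ref{thm:main}). This gives the exact asymptotic error for each individual non-affine ReLU network (Corollary~\ref{cor:relu}).
\item \textbf{A phase transition.} On the scale of spectra $\exp(-k/\log^\gamma k)$, the logarithmic law holds if and only if $\gamma>2$ (Theorem~\ref{thm:phase}).
\end{itemize}

\section{Preliminaries}

{\bf Notations.} We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\ve_1,\dots,\ve_B$ for the standard basis of $\R^B$. Logarithms are natural and congruences are modulo $2$. The positive constants $c,C$ may change from line to line.

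\subsection{Learning Setup}

The batch consists of independent $\x_1,\dots,\x_B\sim\mathcal N(0,I_d)$. The model is a fixed map $f:\R^d\to\R^{d'}$, scaled so that $\|f\|^2:=\E|f(\x_1)|^2\le1$. The dimensions are arbitrary. By a \emph{ReLU network} we mean any continuous piecewise-affine map with finitely many polyhedral pieces.

\subsection{Hermite Spectra}

Let $f=\sum_{k\ge0}f_k$ be the orthogonal decomposition of $f$ by Hermite degree, and put
\[
W_k=\|f_k\|^2,\qquad T_f(x)=\sum_{k\ge x}W_k .
\]
Thus $T_f(x)$ is the squared distance from $f$ to the polynomials of degree less than $x$. Its decay measures smoothness of every order, since $\E|\nabla^qf|^2=\sum_kk(k-1)\cdots(k-q+1)W_k$. For jointly Gaussian standard vectors $\z,\z'$ with cross-covariance $tI_d$, Mehler's formula~\cite[Ch.~11]{odonnell} gives
\begin{equation}\label{eq:mehler}
\E[f(\z')\mid\z]=\sum_kt^kf_k(\z),\qquad \E\langle f(\z),f(\z')\rangle=\sum_kW_kt^k .
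\end{equation}

A module can separate the even and odd parts of $f$ by querying $\pm\z$, so our conditions treat them separately. Call a parity $\sigma\in\{0,1\}$ \emph{active} if $W_k>0$ for infinitely many $k\equiv\sigma$. For active $\sigma$ and $k\ge2$, let
\[
\omega_\sigma(k)=\min_{L\ge k,\ L\equiv\sigma}\log(L/W_L).
\]
This function is nondecreasing and is at least $\log k$.

\begin{definition}
Let $f$ be non-polynomial. Each condition below is required for every active $\sigma$.
\begin{enumerate}[label=(\alph*)]
\item $f$ is \emph{polynomially rough} if $\omega_\sigma(k)=O(\log k)$.
\item $f$ is \emph{non-quasianalytic} if $\sum_{m\ge1}\sqrt{\omega_\sigma(2^m)/2^m}<\infty$.
\item $f$ has \emph{few gaps} if $W_k^{1/k}\to1$ along the $k\equiv\sigma$ outside some set of density zero.
\end{enumerate}
\end{definition}

Condition (a) implies (b). Every non-affine ReLU network satisfies all three (Lemma~\ref{lem:relu}). Conditions (b) and (c) also hold for many infinitely differentiable models, such as those with $W_k\asymp\exp(-k^{0.99})$.

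\section{Reconstruction Modules}

In this section, we define the class of modules, explain where the critical degree comes from, and state the main theorems.

\subsection{Architecture}

A \emph{module} consists of unit vectors $\va_1,\dots,\va_N\in\R^B$ and real coefficients $c_{ij}$. They may depend on $f$, but not on the realized batch.
\begin{enumerate}[label=(\arabic*)]
\item \textbf{Encoding.} Form $\z_j=\sum_ia_{ji}\x_i$. Each $\z_j$ is again standard Gaussian.
\item \textbf{Computation.} Evaluate $f(\z_1),\dots,f(\z_N)$ exactly.
\item \textbf{Decoding.} Output $\widetilde f_i=\sum_jc_{ij}f(\z_j)$ for each $i\le B$.
\end{enumerate}
The module is \emph{$\theta$-mixing} if $|a_{ji}|\le\theta$ for all $i,j$. We assume no bound on the $c_{ij}$ and no separation between the $\va_j$. The discrepancy is
\[
\mathcal D(f)=\frac1B\sum_{i=1}^B\E|f(\x_i)-\widetilde f_i|^2 .
\]
Let $\mathcal D^*(f;\theta,\rho)$ be its infimum over all $B$ and all $\theta$-mixing modules with $N\le\rho B$.

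\subsection{Smoothness via Reconstruction}

Put $A_{i,k}=\sum_jc_{ij}\va_j^{\otimes k}$ and $s_{i,k}=\langle A_{i,k},\ve_i^{\otimes k}\rangle=\sum_jc_{ij}a_{ji}^k$. By \eqref{eq:mehler},
\begin{equation}\label{eq:basic}
\E[\widetilde f_i\mid\x_i]=\sum_ks_{i,k}f_k(\x_i),\qquad
\E|\widetilde f_i|^2=\sum_kW_k|A_{i,k}|^2,
\end{equation}
and
\begin{equation}\label{eq:error}
\E|f(\x_i)-\widetilde f_i|^2=\sum_kW_k|\ve_i^{\otimes k}-A_{i,k}|^2\ \ge\ \sum_kW_k(1-s_{i,k})^2 .
\end{equation}
On average, then, the module is a filter with gain $s_{i,k}$ at degree $k$.

Here is the intuition behind \eqref{eq:kstar}. The high-degree tail of $f$ acts like noise in each evaluation, and $\rho$ evaluations reduce this noise to about $\rho^{-1/2}$. The decoder therefore sees the power series $t\mapsto\sum_kt^kf_k(\x_i)$ on $[-\theta,\theta]$ to that accuracy, and must continue it to $t=1$. Continuation is governed by the harmonic measure of the slit $[-\theta,\theta]$ in the unit disc, whose normal derivative at $1$ is $2/\Lambda(\theta)$.

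\subsection{Theoretical Guarantees}

The first theorem holds for all sizes, including the regime $N\approx B$ used for training in~\cite{dres}.

\begin{theorem}[Reconstruction forces smoothness]\label{thm:inverse}
Let $f$ be polynomially rough. There is a constant $C$, depending only on $(W_k)$, such that for all $\theta\in(0,1)$ and $\rho\ge1$, every $\theta$-mixing module with $N\le\rho B$ satisfies
\[
T_f\!\left(\frac{C}{1-\theta}\log\frac{2\rho}{1-\theta}\right)\le8\,\mathcal D(f).
\]
\end{theorem}

Our main result finds the exact degree at large redundancy.

\begin{theorem}[The logarithmic law]\label{thm:main}
Fix $\theta,\varepsilon\in(0,1)$, and let $k_*$ be given by \eqref{eq:kstar}.
\begin{enumerate}[label=(\roman*)]
\item Let $f$ be non-quasianalytic with few gaps. There are $c,\rho_0>0$, depending only on $\theta$, $\varepsilon$ and $(W_k)$, such that for $\rho\ge\rho_0$, every $\theta$-mixing module with $N\le\rho B$ and every target $g$ with $\|g\|\le1$ satisfy
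\begin{equation}\label{eq:lower}
\frac1B\sum_{i=1}^B\E|g(\x_i)-\widetilde f_i|^2\ \ge\ T_g\big((1+\varepsilon)k_*\big)-\rho^{-c}.
\end{equation}
\item There are $c,\rho_0>0$, depending only on $\theta$ and $\varepsilon$, with the following property. For all $B\ge\rho\ge\rho_0$ there is an explicit $\theta$-mixing encoder with $N\le\rho B$ for which every $f$ with $\|f\|\le1$ has a decoder satisfying
\begin{equation}\label{eq:upper}
\mathcal D(f)\ \le\ T_f\big((1-\varepsilon)k_*\big)+\rho^{-c}.
\end{equation}
\end{enumerate}
Consequently, for $f$ as in (i) and $\rho\to\infty$,
\begin{equation}\label{eq:law}
(1-o(1))\,T_f\big((1+\varepsilon)k_*\big)\le\mathcal D^*(f;\theta,\rho)\le(1+o(1))\,T_f\big((1-\varepsilon)k_*\big).
\end{equation}
\end{theorem}

For example, $\theta^2=1/2$ gives $k_*\approx0.93\log\rho$. The target $g$ in \eqref{eq:lower} is arbitrary, so the bound also applies to the squared task loss of the auxiliary branch. For such a model, that branch fits no regression function better than a polynomial of degree $(1+\varepsilon)k_*$ does, up to $\rho^{-c}$.

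The next theorem shows that non-quasianalyticity marks a real boundary.

\begin{theorem}[Phase transition]\label{thm:phase}
Fix $\theta\in(0,1)$ and $\gamma>0$, and let $W_k=\exp(-(1+o(1))k/\log^\gamma k)$.
\begin{enumerate}[label=(\roman*)]
\item If $\gamma>2$, then $\displaystyle\log\frac1{\mathcal D^*(f;\theta,\rho)}\sim\frac{\log\rho}{\Lambda(\theta)(\log\log\rho)^\gamma}$ as $\rho\to\infty$.
\item If $\gamma\le2$, then $\mathcal D^*(f;\theta,\rho)\le\exp(-\rho^c)$ for some $c>0$ and all large $\rho$. A batch of size $\lceil\theta^{-2}\rceil+1$ suffices.
\end{enumerate}
\end{theorem}

The three theorems are proved in Appendix~\ref{app:proofs}.

\section{Applications}

\subsection{ReLU Networks}

Given a ReLU network $f$, take a finite hyperplane arrangement on whose cells $f$ is affine. For a facet $F$ between two cells, let $[\nabla f]_F$ be the jump of the Jacobian across $F$. Define
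\[
J(f)=\sum_F\big|[\nabla f]_F\big|^2\int_F(2\pi)^{-d/2}e^{-|\x|^2/2}\,d\mathcal H^{d-1}(\x),
\]
where $\mathcal H^{d-1}$ is surface measure. Then $J(f)>0$ unless $f$ is affine.

\begin{lemma}\label{lem:relu}
A non-affine ReLU network is polynomially rough, has few gaps, and satisfies $T_f(k)\sim\frac{J(f)}{3\pi}k^{-3/2}$.
\end{lemma}

The proof is in Appendix~\ref{app:relu}. Inserting the lemma into \eqref{eq:law} and letting $\varepsilon\to0$ gives the following.

\begin{corollary}\label{cor:relu}
For every non-affine ReLU network $f$ and every $\theta\in(0,1)$,
\[
\lim_{\rho\to\infty}(\log\rho)^{3/2}\,\mathcal D^*(f;\theta,\rho)=\frac{\Lambda(\theta)^{3/2}}{3\pi}\,J(f).
\]
\end{corollary}

So $J(f)$ is the penalty that remains after the encoder and decoder have been tuned to the network. At fixed $\theta$, reaching discrepancy $\delta$ takes redundancy $\exp(\Theta(\delta^{-2/3}))$, even for a single neuron.

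\subsection{The Spline Module}

The \DReS{} encoder has knots $\alpha_i$ and sampling points $\beta_j$, and these two sets are disjoint. It applies a matrix $E$ whose rows $E_j$ need not have unit length. Put $\theta=\max_{i,j}|E_{ji}|/|E_j|$.

\begin{corollary}
Let $f$ be a non-affine ReLU network without biases, so that $f(t\x)=tf(\x)$ for $t>0$. For all $N\ge B\ge2$, the \DReS{} module has $\theta<1$, and its discrepancy on Gaussian batches is at least
\[
c_f\left(\frac{1-\theta}{\log\frac{2N}{B(1-\theta)}}\right)^{3/2},
\]
where $c_f>0$ depends only on $f$. The same holds with any other linear decoder.
\end{corollary}

\begin{proof}
Natural splines reproduce affine functions, so $\sum_iE_{ji}=1$ and $\sum_iE_{ji}\alpha_i=\beta_j$. A row proportional to $\ve_i$ would force $\beta_j=\alpha_i$. Hence $\theta<1$. By homogeneity, the factors $|E_j|$ can be moved into the decoder. Now apply Theorem~\ref{thm:inverse} and Lemma~\ref{lem:relu}.
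\end{proof}

For these networks, the discrepancy can decay like a power of $N/B$ only if $1-\theta$ does too. That is, some coded samples must become near-copies of inputs.

\subsection{Nonlinear Decoders}

For Gaussian process models, which describe infinitely wide networks at initialization, linearity of the decoder costs nothing.

\begin{corollary}
Let $(W_k)$ be the spectrum of a model $f$ as in Theorem~\ref{thm:main}(i). Let $G$ be a centered Gaussian field on a Euclidean unit sphere, with covariance $\sum_kW_k\langle\x,\x'\rangle^k$. Fix an orthonormal batch $\ve_1,\dots,\ve_B$ and any $N\le\rho B$ unit vectors $\va_j$ with $|\langle\va_j,\ve_i\rangle|\le\theta$. For $\rho\ge\rho_0$, any measurable estimates of the $G(\ve_i)$ from the $G(\va_j)$ have average mean squared error at least $T_f((1+\varepsilon)k_*)-\rho^{-c}$.
\end{corollary}

\begin{proof}
The best estimate is the conditional expectation. It is linear, and its error is the tensor sum in \eqref{eq:error}. This sum exceeds $1$ if $\sum_kW_k|A_{i,k}|^2>4$. For the other indices, apart from at most $2\rho^{-\delta}B$ of them, apply \eqref{eq:gain} below, which is proved for unit vectors in any Euclidean space.
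\end{proof}

\section{Related Work}

{\bf Coded Computing.} The closest work is~\cite{dres}, whose squared-error bounds scale as $N^{-8}$ and $N^{-4}$ for a fixed batch and a model that is smooth along the curve. In that limit the coded samples approach the inputs. Lagrange coded computing~\cite{lcc} recovers polynomials exactly, with redundancy linear in the degree. Berrut coding~\cite{berrut} and General Coded Computing~\cite{letcc,gcc} treat general functions. The recent analysis in~\cite{gcc} gives error $O(S^3/N^3)$ for a fixed batch with $S$ missing evaluations. These last results are upper bounds for particular codes, whereas our lower bounds cover all mixing modules.

{\bf Regularization.} Training with input noise~\cite{bishop} and Mixup~\cite{mixuptheory} have been related to derivative penalties through Taylor expansion. The link between Hermite tails, noise sensitivity and Gaussian surface area is due to Ledoux~\cite{ledoux} and Klivans, O'Donnell and Servedio~\cite{kos}. The tail estimate in Lemma~\ref{lem:relu} applies that idea to the Jacobian.

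{\bf Sampling and Extrapolation.} Vyb\'iral~\cite{vybiral} proved that $M\circ M\succeq\mathbf 1\mathbf 1^\top/N$ for every $N\times N$ correlation matrix $M$. This yields quadrature lower bounds for arbitrary points and weights~\cite{hknv}. Lemma~\ref{lem:rank} extends that rank argument, replacing $N$ by $N/B$ and admitting test polynomials of all degrees. Stability of analytic continuation is studied in~\cite{demanet,grabovsky}. Our upper bound uses the combination of duality and complex analysis developed for population recovery~\cite{moitra,psw}, together with Poisson truncation as in~\cite{osw}. We also use three classical devices: Denjoy--Carleman cutoffs~\cite[\S1.3]{hormander}, coefficient multipliers from proofs of Fabry's gap theorem, and Bang's propagation argument~\cite{bang}.

\section{Conclusion}

On Gaussian batches, and for non-quasianalytic models with few gaps, the best mixing module performs like polynomial approximation of degree $\log\rho/\Lambda(\theta)$. For these models, the preference for smoothness follows from mixing itself, whichever encoder and decoder are used. Our results concern squared loss and a fixed model, and the exact constant is a limit at large redundancy. We do not treat non-Gaussian data or the test error after training, and we do not determine the best exponent in Theorem~\ref{thm:phase}(ii).

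\appendix
\section{Proofs of Main Results}\label{app:proofs}

Our estimates on the gains $s_{i,k}$ use only the numbers $W_k$ and the tensors $A_{i,k}$. They hold when the $\va_j$ are unit vectors and the $\ve_i$ are orthonormal in any Euclidean space, with $a_{ji}=\langle\va_j,\ve_i\rangle$.

Call an index $i$ \emph{bounded} if $\sum_kW_k|A_{i,k}|^2\le4$. In that case
\begin{equation}\label{eq:bounded}
|s_{i,k}|\le|A_{i,k}|\le2W_k^{-1/2}.
\end{equation}
If $i$ is not bounded, then \eqref{eq:basic} gives $\E|g(\x_i)-\widetilde f_i|^2>1$ whenever $\|g\|\le1$. Such indices satisfy all our lower bounds.

For a fixed parity $\sigma$ and a function $G$ on $[0,1]$, write
\[
\mu_i(G)=\sum_jc_{ij}a_{ji}^\sigma G(a_{ji}^2),\qquad\text{so that}\qquad s_{i,2l+\sigma}=\mu_i(x^l).
\]
Let $P_n$ be the Legendre polynomial with $P_n(1)=1$, and put $p_n(x)=P_n(1-2x)-1$.

\subsection{Three Lemmas}

The first lemma controls arbitrary decoders, however the samples cluster.

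\begin{lemma}[Rank inequality]\label{lem:rank}
For every encoder there are $r_1,\dots,r_B\ge0$ with $\sum_ir_i\le2N$ such that, for every decoder, every $n\ge1$ and every $L\ge4n$ with $L\equiv\sigma$,
\[
|\mu_i(p_n)|\le2L^2e^{3n^2/L}\sqrt{r_i}\,|A_{i,L}| .
\]
\end{lemma}

\begin{proof}
For $M\ge1$, let $\vv_j=\va_j^{\otimes M}$ and let $\Pi$ be the orthogonal projection onto the span of the $\vv_j$. Let $\mathcal N_i$ be the sum, over the $M$ tensor factors, of the projection $\ve_i\ve_i^\top$ acting on that factor. Its eigenvalues lie in $\{0,\dots,M\}$, and $\sum_i\mathcal N_i\preceq MI$. Since $\Pi$ has rank at most $N$, the numbers $r_{i,M}=\tr(\Pi\mathcal N_i)$ satisfy $\sum_ir_{i,M}\le MN$. Set $r_i=\sum_{M\ge1}M^{-3}r_{i,M}$. Then $\sum_ir_i\le2N$ and $r_{i,M}\le M^3r_i$.

Now write $L=2M+\sigma$, so that $M\ge2n$ and $M\ge L/3$. The vector $\vv_j$ is a product, so for any function $h$,
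\[
\langle\vv_j,h(\mathcal N_i)\vv_j\rangle=\E\,h\big(\mathrm{Bin}(M,a_{ji}^2)\big).
\]
Take $h=Q_n-1$, where
\[
Q_n(y)=\sum_{l=0}^n\frac{(-n)_l(n+1)_l}{l!^2}\,\frac{(-y)_l}{(-M)_l}
\]
is the Hahn polynomial with parameters $(0,0,M)$ and $(\cdot)_l$ is the rising factorial. For $y\sim\mathrm{Bin}(M,x)$, the last fraction has mean $x^l$. Hence $\E Q_n(y)=P_n(1-2x)$ and $\E h(y)=p_n(x)$. The Hahn norm formula~\cite[\S9.5]{kls} gives
\[
\sum_{y=0}^MQ_n(y)^2=\frac{(M+n+1)!\,(M-n)!}{(2n+1)\,M!^2}
\le(M+1)\prod_{l=1}^n\Big(1+\frac{n}{M-n+l}\Big)\le(M+1)e^{2n^2/M}.
\]
As $h(0)=0$, it follows that $h(\mathcal N_i)^2\preceq4(M+1)e^{2n^2/M}\mathcal N_i$.

Let $S=\sum_jc_{ij}a_{ji}^\sigma\vv_j\vv_j^\top$. As a tensor, $S$ is $A_{i,L}$ when $\sigma=0$ and the contraction of $A_{i,L}$ with $\ve_i$ when $\sigma=1$. So $|S|\le|A_{i,L}|$. Since $S=\Pi S$, Cauchy--Schwarz yields
\[
|\mu_i(p_n)|=|\tr(h(\mathcal N_i)\Pi S)|\le\sqrt{\tr(\Pi h(\mathcal N_i)^2)}\;|S|
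\le2\sqrt{(M+1)M^3r_i}\;e^{n^2/M}|A_{i,L}| .\qedhere
\]
\end{proof}

For an active parity, write $\omega=\omega_\sigma$ and put $\lambda(n)=\min_{k\ge4n}\{n^2/k+\omega(k)\}$. This is nondecreasing and at least $\log(4n)$. Take the minimizing $k$, and take the $L\ge k$ that attains $\omega(k)$. Since $L^2W_L^{-1/2}\le e^{2\omega(k)}$, Lemma~\ref{lem:rank} and \eqref{eq:bounded} give, for bounded $i$,
\begin{equation}\label{eq:legendre}
|\mu_i(p_n)|\le4\sqrt{r_i}\,e^{3\lambda(n)} .
\end{equation}

Suppose that $G$ is continuous on $[0,1]$ with $G(0)=0$, and let $d_n(G)$ be its uniform distance from the polynomials of degree less than $n$. Its coefficient along $P_n(1-2x)$ satisfies $|G_n|\le(2n+1)d_n(G)$. If these bounds are summable, the Legendre series converges uniformly, and evaluating it at $0$ shows that $G=\sum_{n\ge1}G_np_n$. Therefore
\begin{equation}\label{eq:test}
|\mu_i(G)|\le4\sqrt{r_i}\sum_{n\ge1}(2n+1)\,e^{3\lambda(n)}d_n(G).
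\end{equation}

\begin{lemma}[Localization]\label{lem:local}
Let $f$ be non-quasianalytic, let $\sigma$ be active, and let $U\subset\mathbb C$ be an open neighborhood of $[0,\theta^2]$. There is a constant $C$, depending only on $(W_k)$, $\theta$ and $U$, such that
\[
|\mu_i(F)|\le C\sqrt{r_i}\,\sup_U|F|
\]
for every $\theta$-mixing module, every bounded $i$, and every holomorphic $F$ on $U$ with $F(0)=0$.
\end{lemma}

\begin{proof}
We first show that $\sum_n\lambda(n)/n^2<\infty$. Let $\eta_m=\sqrt{\omega(2^m)/2^m}$, which is summable, and $n_m=2^m\eta_m$, which increases to infinity. For large $m$ and $n_m<n\le n_{m+1}$ we have $4n\le2^m$, so $\lambda(n)\le(n^2+n_m^2)/2^m\le2n^2/2^m$. These $n$ contribute at most $2n_{m+1}/2^m=4\eta_{m+1}$ to the sum, which proves the claim. By monotonicity, the integers $q_m=\lceil8\lambda(2^{m+1})\rceil$ satisfy $\sum_mq_m2^{-m}<\infty$.

Substitute $x=\sin^2(\psi/2)$. Choose $\theta_1\in(\theta,1)$ with $[0,\theta_1^2]\subset U$, and let $0<\psi_0<\psi_1<\pi$ correspond to $\theta^2$ and $\theta_1^2$. Start from the indicator of $|\psi|\le(\psi_0+\psi_1)/2$. For every $m\ge m_0$, convolve it with $q_m$ copies of the uniform density on $[-2e\,2^{-m},2e\,2^{-m}]$. For large $m_0$, the half-widths sum to less than $(\psi_1-\psi_0)/2$. The result $\chi$ is then smooth and even, equals $1$ on $[-\psi_0,\psi_0]$, and is supported in $(-\psi_1,\psi_1)$. Differentiating $l$ of the densities at level $m$ gives
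\[
|\chi^{(l)}|\le(2^m/2e)^l\qquad(0\le l\le q_m).
\]

Assume $\sup_U|F|\le1$. By Cauchy's estimate, the $l$-th derivative of $F(\sin^2(\psi/2))$ on $[-\psi_1,\psi_1]$ is at most $l!\,C^l$ in modulus. Since $q_m=o(2^m)$, this too is at most $(2^m/2e)^l$ for $l\le q_m$ and large $m$. By Leibniz's rule, the product $G=\chi F$, extended by zero, satisfies $|\partial_\psi^{q_m}G|\le(2^m/e)^{q_m}$. Its Fourier coefficient at a frequency $l\in[2^m,2^{m+1}]$ is therefore at most $e^{-q_m}\le e^{-8\lambda(l)}$ in modulus.

The function $G$ is even in $\psi$, and $\cos l\psi$ is a polynomial of degree $l$ in $x$. Hence
\[
d_n(G)\le C\sum_{l\ge n}e^{-8\lambda(l)}\le Ce^{-6\lambda(n)}.
\]
The module is $\theta$-mixing, so $\mu_i(F)=\mu_i(G)$. Now apply \eqref{eq:test} and use $e^{-3\lambda(n)}\le n^{-3}$.
\end{proof}

\begin{lemma}[Harmonic measure]\label{lem:harm}
Let $u$ be the continuous function on the Riemann sphere that equals $1$ on $[-\theta,\theta]$, equals $-1$ on $\{w\in\R:|w|\ge1/\theta\}\cup\{\infty\}$, and is harmonic elsewhere. Then $u$ vanishes on the unit circle and is positive inside it. Its inward normal derivative on the circle is at most $2/\Lambda(\theta)$, with equality at $\pm1$.
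\end{lemma}

\begin{proof}
Uniqueness gives $u(1/\bar w)=-u(w)$, so $u=0$ on the circle, and $u>0$ inside by the maximum principle. The Schwarz--Christoffel map $\Phi(w)=\int_0^w((\theta^2-z^2)(1-\theta^2z^2))^{-1/2}dz$ sends the upper half-plane to a rectangle. The two slits go to its bottom and top sides, and its height is
\[
K'=\int_\theta^{1/\theta}\frac{dt}{\sqrt{(t^2-\theta^2)(1-\theta^2t^2)}}=\frac{\Lambda(\theta)}{1-\theta^2}.
\]
The second equality follows by substituting $t^2=\theta^2/(\cos^2\psi+\theta^4\sin^2\psi)$. Thus $u=1-2\operatorname{Im}\Phi/K'$, extended evenly to the lower half-plane. On the unit circle, $|\nabla u|=2|\Phi'|/K'=2/(K'|1-\theta^2w^2|)$, which is largest at $w=\pm1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inverse}}

\begin{proof}
Fix an active parity and a bounded index $i$. Taking $k=4n^2$ shows that $\lambda(n)\le C\log(n+1)$. Jackson's theorem gives $d_n(G)\le C_qn^{-q}\|G\|_{C^q[0,1]}$. So \eqref{eq:test} yields $|\mu_i(G)|\le C\sqrt{r_i}\,\|G\|_{C^q}$ whenever $G(0)=0$, where the integer $q\ge1$ and the constant $C$ depend only on $(W_k)$.

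For $k=2l+\sigma$ with $l\ge q$, let $G=x^l$ on $[0,\theta^2]$. Continue it to $[\theta^2,1]$ by its Taylor polynomial of degree $q$ at $\theta^2$. Then $\mu_i(G)=s_{i,k}$ and $\|G\|_{C^q}\le Cl^q\theta^{2(l-q)}$, so
\[
|s_{i,k}|\le C\sqrt{r_i}\,k^qe^{-(1-\theta)k}\le C\sqrt{r_i}\,(1-\theta)^{-q}e^{-(1-\theta)k/2}.
\]
At least half of all indices have $r_i\le4\rho$. For the bounded ones among them, $|s_{i,k}|\le1/2$ once $k\ge K:=\frac{C}{1-\theta}\log\frac{2\rho}{1-\theta}$. Enlarge $C$ so that $W_k=0$ for all $k\ge K$ of inactive parity. By \eqref{eq:error}, each of these indices has error at least $T_f(K)/4$, as does every unbounded index. Averaging completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $\Lambda=\Lambda(\theta)$. All $o(1)$ terms refer to $\rho\to\infty$ and are uniform over modules and indices.

\medskip\noindent{\bf Part 1: The Lower Bound \eqref{eq:lower}.}
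By Lemma~\ref{lem:harm}, we can fix $y>0$ so small that $e^{-y}>\theta$ and
\[
u(w)\le(1+\varepsilon/2)\,2y/\Lambda<1/2\qquad\text{for }|w|=e^{-y}.
\]
Then fix $\delta\in(0,1/2)$ so small that
\begin{equation}\label{eq:delta}
(1+\delta)\big((1+\varepsilon/2)y/\Lambda+\delta/2\big)<(1+\varepsilon)y/\Lambda .
\end{equation}
We claim that for large $\rho$, every bounded $i$ with $r_i\le\rho^{1+\delta}$ satisfies
\begin{equation}\label{eq:gain}
|s_{i,k}|\le\rho^{-c}\qquad\text{for all }k\ge(1+\varepsilon)k_*\text{ of active parity}.
\end{equation}

Fix such an $i$ and an active $\sigma$, and write $s_k=s_{i,k}$. Lemma~\ref{lem:local}, applied to monomials on a disc, gives $|s_k|\le C\rho\,(\frac{1+\theta}2)^k$ for $k\ge2$ with $k\equiv\sigma$. Hence there is $K=\lceil C\log\rho\rceil$ such that $|s_k|\le1/\rho$ for all such $k>K$. It remains to treat a degree $k_1\equiv\sigma$ with $(1+\varepsilon)k_*\le k_1\le K$.

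\emph{A generating function.} For $|w|>\theta$, let
\[
H(w)=\sum_{k\ge2,\ k\equiv\sigma}s_kw^{-k}=w^{-\sigma}\mu_i\Big(x\mapsto\frac{x}{w^2-x}\Big).
\]
The last expression is holomorphic on $\mathbb C\setminus[-\theta,\theta]$. On each fixed compact subset of this domain, Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:inner}
|H|\le C\rho^{(1+\delta)/2}.
\end{equation}

Let $\mathcal Z$ be the exceptional set in the definition of few gaps, enlarged by the finitely many other $k\equiv\sigma$ with $W_k=0$. Put $Z=(\mathcal Z\cap[0,K])\setminus\{k_1\}$ and $b=|Z|=o(K)$. Let $H_0$ be $H$ with the terms $k\in Z$ deleted. Each remaining coefficient is of one of three kinds: it has $k\notin\mathcal Z$ and is at most $2W_k^{-1/2}=e^{o(k)}$ by \eqref{eq:bounded}; it has $k>K$ and is at most $1$; or it is $s_{k_1}$. So on each fixed compact subset of $\{|w|>1\}$,
\begin{equation}\label{eq:outer}
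|H_0|\le C(1+|s_{k_1}|).
\end{equation}

\emph{Removing the gaps.} Let $D=-w\,d/dw$ and $\mathcal Q=\prod_{k\in Z}(D-k)/(k_1-k)$. Since $Dw^{-k}=kw^{-k}$, we have $\mathcal QH=\mathcal QH_0$. Call this function $H_1$. Its coefficient of $w^{-k_1}$ is still $s_{k_1}$.

The denominators satisfy $\prod_{k\in Z}|k_1-k|\ge\lfloor b/2\rfloor!\,\lceil b/2\rceil!\ge b!/2^b$. If a holomorphic $F$ is bounded by $1$ on $\{we^\zeta:|\zeta|\le\eta\}$, then $|D^lF(w)|\le l!\,\eta^{-l}$, and so
\[
|\mathcal QF(w)|\le\frac{2^b}{b!}\sum_{l=0}^b\binom blK^{b-l}\,l!\,\eta^{-l}\le(2/\eta)^be^{\eta K}.
\]
Take $\eta=(b+1)/K$, which tends to $0$. The right side is then $e^{o(K)}=\rho^{o(1)}$. Thus $H_1$ satisfies both \eqref{eq:inner} and \eqref{eq:outer}, with $C$ replaced by $\rho^{o(1)}$.

\emph{Interpolating the two bounds.} The level set $\{u=1-\delta\}$ is compact and avoids $[-\theta,\theta]$. The level set $\{u=-\delta\}$ is a compact subset of $\{1<|w|<\infty\}$. Apply the maximum principle between them to the subharmonic function $\log|H_1|-\frac{1+\delta}2(u+\delta)\log\rho$. This gives
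\[
|H_1(w)|\le(1+|s_{k_1}|)\,\rho^{(1+\delta)(u(w)+\delta)/2+o(1)}\qquad\text{when }-\delta\le u(w)\le1-\delta .
\]
Cauchy's estimate gives $|s_{k_1}|\le e^{-yk_1}\max_{|w|=e^{-y}}|H_1(w)|$, and $e^{-yk_1}\le\rho^{-(1+\varepsilon)y/\Lambda}$. By \eqref{eq:delta}, we obtain $|s_{k_1}|\le(1+|s_{k_1}|)\rho^{-2c}$ for some $c>0$ and all large $\rho$. This proves \eqref{eq:gain}.

\emph{Conclusion.} For large $\rho$, an inactive parity carries no weight at degrees $k\ge(1+\varepsilon)k_*$. By \eqref{eq:basic} and \eqref{eq:gain}, the part of $\E[\widetilde f_i\mid\x_i]$ at these degrees has norm at most $\rho^{-c}$. Conditioning on $\x_i$ and projecting onto these degrees gives
\[
\E|g(\x_i)-\widetilde f_i|^2\ge T_g((1+\varepsilon)k_*)-2\rho^{-c}.
\]
Unbounded indices satisfy this as well, and at most $2\rho^{-\delta}B$ indices have $r_i>\rho^{1+\delta}$. Averaging and decreasing $c$ proves \eqref{eq:lower}.

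\medskip\noindent{\bf Part 2: The Upper Bound \eqref{eq:upper}.}
Let $\ell=\lceil\theta^{-2}\rceil$, $n=\lceil\log^2\rho\rceil$ and $R=\lfloor\rho/n\rfloor$. Let $t_1,\dots,t_n$ be the Chebyshev nodes of $[-\theta,\theta]$. For each $i$, choose $R$ disjoint groups of $\ell$ inputs other than $\x_i$, which is possible when $B\ge\rho\ge\rho_0$. Let $\vv_{i,m}$ be the sum of group $m$ divided by $\sqrt\ell$. The coded samples are
\[
t_\nu\x_i+\sqrt{1-t_\nu^2}\;\vv_{i,m}\qquad(i\le B,\ \nu\le n,\ m\le R).
\]
This encoder is $\theta$-mixing and has $N=nRB\le\rho B$.

Fix $i$, and let $Y_\nu$ be the average of the outputs over $m$. Given $\x_i$, these $R$ outputs are independent with mean $\sum_kt_\nu^kf_k(\x_i)$. So $\E|Y_\nu-\E[Y_\nu\mid\x_i]|^2\le1/R$, and the decoder $\sum_\nu b_\nu Y_\nu$ has error at most
\begin{equation}\label{eq:ridge}
\sum_kW_k\Big(1-\sum_\nu b_\nu t_\nu^k\Big)^2+\tau^2\sum_\nu b_\nu^2,\qquad\tau=\sqrt{n/R}=\rho^{-1/2+o(1)} .
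\end{equation}
The minimum of \eqref{eq:ridge} is the squared distance in $\ell^2\oplus\R^n$ from $(\sqrt{W_k})_k\oplus0$ to the span of the vectors $(\sqrt{W_k}\,t_\nu^k)_k\oplus\tau\ve_\nu$. Pairing with vectors of norm at most $1$ orthogonal to this span, we see that it suffices to bound $|\varphi(1)|^2$ whenever
\[
\varphi(z)=\sum_k\varphi_kz^k,\qquad\varphi_k=\sqrt{W_k}\,\xi_k,\qquad\sum_k\xi_k^2\le1,\qquad|\varphi(t_\nu)|\le\tau\ \text{ for all }\nu .
\]

Here $\sum_k|\varphi_k|\le1$, so truncating $\varphi$ below degree $n$ changes it by at most $\theta^n$ on $[-\theta,\theta]$. Chebyshev interpolation has Lebesgue constant $O(\log n)$. Hence $|\varphi|\le C(\tau+\theta^n)\log n=\rho^{-1/2+o(1)}$ on $[-\theta,\theta]$. Also $|\varphi|\le1$ on the closed unit disc. The maximum principle gives
\begin{equation}\label{eq:two}
|\varphi(z)|\le\rho^{-(1/2-o(1))u(z)}\qquad(|z|\le1).
\end{equation}

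Let $\kappa$ be a Poisson variable with mean $\bar\kappa=(1-\varepsilon/2)k_*$. The partial sum $\sum_{k\le\kappa}\varphi_k$ is the coefficient of $z^\kappa$ in $\varphi(z)/(1-z)$. Averaging over $\kappa$ gives, for any $y>0$,
\begin{equation}\label{eq:poisson}
\sum_k\varphi_k\Pr(\kappa\ge k)=\frac1{2\pi\mathrm i}\oint_{|z|=e^{-y}}\frac{\varphi(z)\,e^{\bar\kappa(1/z-1)}}{z(1-z)}\,dz .
\end{equation}
The arc of this circle on which $\operatorname{Re}(1/z)>1$ shrinks to the point $1$ as $y\to0$. By Lemma~\ref{lem:harm}, we can fix $y$ so that $u\ge(1-\varepsilon/4)\,2(e^y-1)/\Lambda$ on that arc. There, by \eqref{eq:two}, the numerator in \eqref{eq:poisson} has modulus at most
\[
\exp\big(-(e^y-1)\,k_*\,(\varepsilon/4-o(1))\big)\le\rho^{-c}.
\]
On the rest of the circle, the exponential has modulus at most $1$ and $u$ is at least a positive constant. So \eqref{eq:poisson} is $O(\rho^{-c})$.

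For the remaining part of $\varphi(1)$, Cauchy--Schwarz and the Poisson tail bound give
\[
\Big|\sum_k\varphi_k\Pr(\kappa<k)\Big|^2\le T_f((1-\varepsilon)k_*)+\Pr\big(\kappa<(1-\varepsilon)k_*\big)\le T_f((1-\varepsilon)k_*)+\rho^{-c}.
\]
Adding the two parts and decreasing $c$ proves \eqref{eq:upper}.

Finally, non-quasianalyticity implies $\omega_\sigma(k)=o(k)$ for active $\sigma$, and $T_f(k)\ge e^{-\omega_\sigma(k)}$. Hence $T_f((1\pm\varepsilon)k_*)=\rho^{-o(1)}$. The terms $\rho^{-c}$ are negligible, and \eqref{eq:law} follows by taking $g=f$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:phase}}

\begin{proof}
If $\gamma>2$, then $\sqrt{\omega_\sigma(2^m)/2^m}=O(m^{-\gamma/2})$ is summable and $W_k^{1/k}\to1$. Also $\log(1/T_f(k))\sim k/\log^\gamma k$. So (i) follows from \eqref{eq:law}.

Now let $\gamma\le2$ and $B=\lceil\theta^{-2}\rceil+1$. For each $i$, let $\vv$ be the normalized sum of the other basis vectors, and put $\va(\psi)=\ve_i\cos\psi+\vv\sin\psi$. We use $n=\lfloor\rho\rfloor$ encoding vectors $\va(\psi_1),\dots,\va(\psi_n)$. By \eqref{eq:error} and duality, the error of the best decoder based on them is the supremum of $F(0)^2$ over the functions
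\[
F(\psi)=\sum_k\sqrt{W_k}\,\langle\xi_k,\va(\psi)^{\otimes k}\rangle,\qquad\sum_k|\xi_k|^2\le1,
\]
that vanish at $\psi_1,\dots,\psi_n$.

We have $\langle\va(\psi)^{\otimes k},\va(\psi')^{\otimes k}\rangle=\cos^k(\psi-\psi')$. So $|\partial_\psi^j\va(\psi)^{\otimes k}|^2$ is the $2j$-th moment of a sum of $k$ independent signs, which is at most $(2jk)^j$. Moreover $W_k\le Ce^{-k/(2\log^2(k+2))}$, and elementary calculus gives
\[
\sup_kk^je^{-k/(4\log^2(k+2))}\le(Cj\log^2(j+1))^j\qquad(j\ge1).
\]
Hence $|F^{(j)}|\le\Gamma_j^j$ for $j\ge1$, where $\Gamma_j=C_0\,j\log(j+1)$ for a constant $C_0$. Note that $\Gamma_m/\Gamma_{m-1}\le(m/(m-1))^2$ for $m\ge2$.

Following Bang's method, say that $F$ is \emph{$m$-flat} at $\psi$ if $|F^{(j)}(\psi)|\le e^{-3m}(e^3\Gamma_m)^j$ for $0\le j\le m$. The case $j=m$ holds everywhere. Choose distinct nodes $\psi_\nu$ in an interval of length $1/(e^3\Gamma_n)$ ending at $\pi/2$. For large $\rho$ the encoder is $\theta$-mixing. By Rolle's theorem, each $F^{(j)}$ with $j<n$ has a zero in this interval. Integrating down from $F^{(n)}$ shows that $F$ is $n$-flat at $\pi/2$.

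If $F$ is $m$-flat at $\psi$ and $|h|\le1/(e^3\Gamma_m)$, then Taylor's theorem gives, for $j\le m-1$,
\[
|F^{(j)}(\psi+h)|\le e\cdot e^{-3m}(e^3\Gamma_m)^j\le e^{-3(m-1)}(e^3\Gamma_{m-1})^j .
\]
So $F$ is $(m-1)$-flat at $\psi+h$. With $m_1=\lceil n^c\rceil$, the total of the permitted steps satisfies
\[
\sum_{m=m_1+1}^n\frac1{e^3\Gamma_m}\longrightarrow\frac{\log(1/c)}{e^3C_0},
\]
which exceeds $\pi/2$ for small $c$. Thus $F$ is $m_1$-flat at $0$, and $F(0)^2\le e^{-6m_1}\le\exp(-\rho^c)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:relu}}\label{app:relu}

\begin{proof}
\emph{The tail.} Let $\z_\pm=\sqrt{1-\eta^2}\,\x\pm\eta\x'$, where $\x,\x'$ are independent standard Gaussians and $1-2\eta^2=e^{-t}$. As $t\to0$, the segment $[\z_-,\z_+]$ meets two distinct hyperplanes of the arrangement with probability $O(\eta^2)$. Given $\x'$, it crosses a facet $F$ with unit normal $\mathbf n$ exactly when its midpoint lies in a prism over $F$ of thickness $2\eta|\langle\x',\mathbf n\rangle|$. The crossing probability is therefore the Gaussian area of $F$ times $(2+o(1))\eta\sqrt{2/\pi}=(2+o(1))\sqrt{t/\pi}$. The Jacobian is bounded and constant on cells. Applying \eqref{eq:mehler} to it gives
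\[
\sum_kkW_k\big(1-e^{-(k-1)t}\big)=\tfrac12\E|\nabla f(\z_+)-\nabla f(\z_-)|^2\sim J(f)\sqrt{t/\pi}.
\]
For a finite measure $\nu$ on $[0,\infty)$, Karamata's Tauberian theorem~\cite[Cor.~8.1.7]{bgt} says that $\int(1-e^{-tx})\,d\nu\sim A\sqrt t$ as $t\to0$ implies $\nu([x,\infty))\sim A/\sqrt{\pi x}$ as $x\to\infty$. Hence $\sum_{k\ge x}kW_k\sim J(f)/(\pi\sqrt x)$. Summation by parts gives $T_f(x)\sim\frac{J(f)}{3\pi}x^{-3/2}$.

The even and odd parts of $f$ are ReLU networks too. An affine part has inactive parity. A non-affine part obeys the same tail law, so for large $k$ it has a degree $L\in[k,2k]$ with $W_L\ge ck^{-5/2}$. Thus $f$ is polynomially rough.

\emph{The gaps.} Passing to one coordinate of one part, we may assume that $f$ is scalar, non-affine and of parity $\sigma$. Rotate coordinates so that $f$ has a kink on a facet orthogonal to the first axis. On the hyperplane containing that facet, the jump of $\partial_1f$ is a nonzero bounded function of the remaining coordinates $\x_\perp$. So it has nonzero inner product with some normalized Hermite polynomial $P(\x_\perp)$, of degree $j$ say. Put $v(t)=\E[f(t,\x_\perp)P(\x_\perp)]$, which has parity $\sigma+j$. As a distribution,
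\[
v''=\sum_lm_l\,\delta_{b_l}+v_2 .
\]
The finitely many atoms, at distinct points $b_l$, come from facets orthogonal to the first axis, and they are not all zero. The other facets give the function $v_2$. It is bounded, because $|P|$ times the Gaussian density has uniformly bounded integrals over hyperplanes of $\R^{d-1}$.

Let $h_k$ be the orthonormal Hermite polynomials, and let hats denote coefficients in this basis. For fixed $b$ we have~\cite[\S8.22]{szego}
\[
h_k(b)=(2/(\pi k))^{1/4}e^{b^2/4}\big(\cos(b\sqrt k-k\pi/2)+O(k^{-1/2})\big).
\]
Put $\Theta(x)=\sum_lm_le^{-b_l^2/4}e^{\mathrm ib_lx}$, a nonzero exponential polynomial. For $k\equiv\sigma+j$, integration by parts and the parity of the atoms give
\[
\sqrt{(k+1)(k+2)}\,|\widehat v(k+2)|\ge ck^{-1/4}|\Theta(\sqrt k)|-Ck^{-3/4}-|\widehat{v_2}(k)| .
\]
Since $\sum_k\widehat{v_2}(k)^2<\infty$, we have $|\widehat{v_2}(k)|\le k^{-1/3}$ outside a set of density zero.

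The translates of $\Theta$ lie in a compact family of nonzero exponential polynomials, each with finitely many zeros in $[0,1]$. So the measure of $\{|\Theta|\le\eta\}$ in a unit interval tends to $0$ with $\eta$, uniformly over intervals. As $\Theta$ is Lipschitz, the set $\{k:|\Theta(\sqrt k)|\le1/\log k\}$ has density zero. For large $k\equiv\sigma+j$ outside these two sets,
\[
W_{k+2+j}\ge\widehat v(k+2)^2\ge k^{-3}.
\]
Hence $f$ has few gaps.
\end{proof}

\end{document}
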